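\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[font=small,labelfont=bf,labelsep=period,skip=6pt]{caption}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\CS}{\mathcal C}
\newcommand{\Om}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\title{Limits to Inference on the Discount Factor\\
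in Dynamic Discrete Choice with Estimated Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on the discount factor from a finite window of choices when the transition matrices are estimated without restrictions. The model is binary logit with $K$ states and constant payoffs and transitions. The data are $M$ independent paths, and the true initial and transition probabilities are positive. A short backward autoregression can identify the discount factor from three dates. We show that this identification can be of no use for inference. If the two transition matrices differ by a matrix of rank one, payoffs and terminal values are not bounded, and there are at most $K$ dates, then every uniformly valid confidence set contains each candidate with at least its nominal probability, at every sample size. For every rank, every fixed window and every sufficiently large bound on payoffs and terminal values, we find the number of paths needed to exclude a candidate, up to constant factors. It depends on how the transitions act on the values that never affect choices. One confidence set based on minimum distance attains it. In an example where known transitions give the rate $M^{-1/2}$ from three dates, the best rate with estimated transitions and no bound is $M^{-1/(2K-2)}$ in every fixed window longer than $K$.
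\end{abstract}

\section{Introduction}

A firm decides each year whether to repair a machine. A worn machine has one of two faults, and the records suggest that the faults occur in the same proportions whatever the machine's history. If that is exactly right, a gap between the resale values of the two kinds of worn machine is irrelevant to the firm. If it is wrong by one percentage point, a large gap changes the incentive to repair as the contract nears its end. The change looks like a difference in patience. We ask how much can be learned about the discount factor when the transition probabilities are estimated and the resale values are unknown.

\citet{liulin2026a} answer the population question. They difference the log odds of choice and eliminate the continuation values by a backward autoregression, which together with a boundary condition gives the sharp identified set. The shortest order $q$ of this recurrence depends on the transitions. It can be one even when there are many states and the rank condition used by \citet{an2021} fails. Three dates can then identify the discount factor. Their efficiency result takes the transitions as known, and their limit theory with estimated transitions requires a stable rank parameterization. They note that a sample pseudoinverse can be discontinuous, and they list a fixed rank and the longer recurrence from the characteristic polynomial among the remedies. This leaves open whether a better procedure could keep the short recurrence without knowing the rank.

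We show that in general none can, and we measure the loss. We use their binary logit model with $K$ states, a fixed window and $M$ independent paths. The true initial and transition probabilities are positive, and the researcher does not restrict the transitions. A confidence set is valid if it has its nominal coverage in every model whose flow payoffs and terminal values are bounded by $U$. The case $U=\infty$ is the unrestricted model. Theorems~\ref{thm:distance} and~\ref{thm:paths} give the number of paths that a valid set needs to exclude a candidate. Once $U$ exceeds a fixed threshold, the lower and upper bounds agree up to factors that depend on neither the candidate nor $U$.

The loss has a simple form when $U=\infty$. Suppose $\kappa$ independent combinations of relative values never affect choices. Then the data must pass through an additional filter of degree $\kappa$ before the recurrence can be used, and nothing that the filter removes can be used to exclude a candidate. If the two transition matrices differ by a matrix of rank one, $K$ or fewer dates exclude nothing at any sample size. This covers two of the three simulation designs of \citet{liulin2026a} at the windows that first identify the discount factor. Longer windows need not repair the loss. For each $K\ge3$ we construct models that are identified from three dates but in which any $K-1$ prescribed discount factors survive in every window. When the prescribed values coincide, the best rate in each window longer than $K$ is $M^{-1/(2K-2)}$, compared with $M^{-1/2}$ under known transitions. This is the slowest rate that can occur when the best confidence set shrinks at all.

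These results do not conflict with the pointwise limit theory of \citet{liulin2026a}. The rate under known transitions is kept when $\kappa=0$ and the window is long enough for the recurrence, as in their experiment with estimated transitions. It is also kept when the rank of the observability matrix is known, or when $U$ is finite and held fixed. In the last case our bounds show how the required sample grows with $U$.

The population argument rests on \citet{hotz1993}. \citet{abbring2020} show that an identified set can contain several discount factors, whereas the false values in our examples lie outside the identified set. The step from nearby distributions to uninformative confidence sets is classical \citep{bahadur1956,gleser1987,dufour1997,bertanha2020}, and slow rates at degenerate points are familiar from \citet{rotnitzky2000}. Our contribution is to calculate the relevant distance. This is a problem about degenerating linear systems. \citet{hazewinkel1980} characterizes the limits of the input and output maps of such systems. We need a quantitative result for small changes in the coefficients combined with large initial states. \citet{liulin2026b} obtain lower bounds on sample size for payoffs in dynamic games with a known discount factor. There the weakness comes from similar rival policies.

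\section{Dynamic choice with unknown transitions}
\label{sec:model}

\subsection{Decision problem}

There are $K\ge2$ states, two actions and $H\ge2$ observed dates. A model $\theta$ consists of an initial distribution, transition matrices $P_0,P_1$, flow payoffs $u_0,u_1\in\R^K$, terminal values $V_{H+1}\in\R^K$ and a discount factor $\beta$. The discount factor lies in a compact interval $\B\subset(0,1)$ of positive length.

\begin{assumption}[Dynamic logit]\label{ass:model}
The log odds $L_t$ of action 1 and the values $V_t$ satisfy, componentwise and for $t=1,\ldots,H$,
\begin{equation}
L_t=u_1-u_0+\beta(P_1-P_0)V_{t+1},\qquad
V_t=u_0+\log(1+e^{L_t})+\beta P_0V_{t+1}.
\label{eq:bellman}
\end{equation}
\end{assumption}

\begin{assumption}[Sampling]\label{ass:sample}
The data are $M$ independent paths $(s_1,a_1,\ldots,s_H,a_H,s_{H+1})$ from a model $\theta_0$ with discount factor $\beta_0\in\B$. In this model, all initial and transition probabilities are positive and $P_1\ne P_0$.
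\end{assumption}

We maintain both assumptions throughout. Symbols without a tilde refer to $\theta_0$, and tildes mark a competing model. Norms are Euclidean. The positive constants $c$ and $C$ can change from line to line. They may depend on $\theta_0$, $H$, $\B$ and the confidence level, but not on the candidate $\beta$, the bound $U$ or the sample size. We write $a\asymp b$ when $cb\le a\le Cb$.

\subsection{What the window identifies}

We use the notation of \citet{liulin2026a}. Put $m=K-1$ and $n=H-1$. The matrix $R=[-\bm1_m\ I_m]$ measures a vector relative to the first state, and $E=[0_{1\times m};I_m]$ is a right inverse of $R$. Define
\[
D=(P_1-P_0)E,\qquad P=RP_0E,\qquad v_t=RV_t,\qquad h_t=R\log(1+e^{L_t}).
\]
Let $z_t=L_t-L_{t+1}$, $g_t=h_t-h_{t+1}$ and $y_t=\beta_0(v_{t+1}-v_{t+2})$. Differencing \eqref{eq:bellman} gives
\begin{equation}
z_t=Dy_t\quad(t\le n),\qquad y_t=\beta_0g_{t+1}+\beta_0Py_{t+1}\quad(t<n).
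\label{eq:state}
\end{equation}
For a candidate $\beta$, form the sequence $f(\beta)=(f_0(\beta),\ldots,f_{n-1}(\beta))$ with
\begin{equation}
f_i(\beta)=\beta^{-i}z_{n-i}-\sum_{l=0}^{i-1}\beta^{-l}DP^{i-1-l}g_{n-l}.
\label{eq:f}
\end{equation}
It depends only on choice and transition probabilities. Let $\Om_j$ stack $D,DP,\ldots,DP^{j-1}$. Iterating \eqref{eq:state} gives
\begin{equation}
f(\beta_0)=\Om_ny_n.
\label{eq:free}
\end{equation}
The same identity holds in every model at its own discount factor. \citet[Theorem 1 and Appendix A.3]{liulin2026a} prove that the sharp identified set consists of the candidates with $f(\beta)\in\col\Om_n$. The shortest order $q$ is the least $j\ge1$ with $\ker\Om_j=\ker\Om_{j+1}$. At that order there are matrices $C_j$ with $DP^q=\sum_{j<q}C_jDP^j$, and the recurrence uses $q+2$ consecutive dates.

\subsection{What a sample can exclude}

Let $\Theta(\beta,U)$ contain the models with discount factor $\beta$ in which every entry of $u_0$, $u_1$ and $V_{H+1}$ is at most $U$ in absolute value. The transitions are unrestricted, and $U=\infty$ is allowed. Fix $\alpha\in(0,1)$. A confidence set $\CS$ assigns a Borel subset of $\B$ to each sample. It is \emph{valid at $U$} if
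\[
\Pr\nolimits_\theta(\beta\in\CS)\ge1-\alpha
\quad\text{for all }\beta\in\B\text{ and }\theta\in\Theta(\beta,U).
\]
Let $\pi_\theta$ be the vector of path probabilities under $\theta$, and write $\pi_0$ and $\Pr_0$ under $\theta_0$. To exclude $\beta$, the sample must separate $\pi_0$ from every model with that discount factor. The relevant distance is
\begin{equation}
\Delta(\beta,U)=\inf_{\theta\in\Theta(\beta,U)}\|\pi_\theta-\pi_0\|.
\label{eq:Delta}
\end{equation}
Identification says that no model with a false discount factor has $\pi_\theta=\pi_0$. The infimum can still be zero.

\section{Discount factors that fit nearby transitions}
\label{sec:distance}

\subsection{Three states and three observed dates}

In the repair example of \citet[Section 3.1]{liulin2026a}, a machine is good or worn. Repair changes the probability of wear by $d=-0.20$, and current wear raises it by $\rho=0.50$. With $h_t$ now a scalar, they recover $\beta_0=0.80$ from
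\begin{equation}
z_1=\beta_0\big[d(h_2-h_3)+\rho z_2\big].
\label{eq:ratio}
\end{equation}
Each $z_t$ is the same in both states, and $z_1\approx-0.1057$. Split the worn state into two equally likely faults with the same payoffs, transitions and terminal values. The choice probabilities do not change, and \eqref{eq:ratio} still identifies $\beta_0$.

Now consider a competing model. From either worn state and under either action, it moves probability $\eps$ from the second fault to the first. It also gives the first fault a terminal value that exceeds that of the second by $\Gamma$. The two faults still have equal values at dates 1, 2 and 3. Set $\tilde u_0=0$, and let $\bar v_t$ be the average value of the two faults relative to good condition. At discount factor $\beta$,
\[
\tilde L_t(s)=\tilde u_1(s)+\beta d\,\bar v_{t+1},\qquad
\bar v_t=\tilde h_t+\beta\rho\,\bar v_{t+1}+\beta\eps\Gamma\,\bm1\{t=3\}.
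\]
Choose $\bar v_4$ to match $z_2$ and $\tilde u_1$ to match $L_3$. The remaining change in log odds is
\[
\tilde z_1=\beta\big[d(h_2-h_3)+\rho z_2\big]-\beta^2d\,\eps\Gamma.
\]
By \eqref{eq:ratio}, the competing model reproduces every choice probability exactly if
\begin{equation}
\eps\Gamma=\frac{z_1}{d}\,\frac{\beta-\beta_0}{\beta_0\beta^2}.
\label{eq:product}
\end{equation}
For $\beta=0.95$, the right side is about $0.11$. One percentage point of transition error and a terminal gap of about 11 are enough. Only the product matters, so an unrestricted $\Gamma$ allows $\eps$ to be arbitrarily small. Hence $\Delta(\beta,\infty)=0$ for every candidate.

\subsection{Several states and hidden values}
\label{sec:hidden}

The gap between the faults is a combination of values that never affects choices under the true transitions. In general, these combinations form the \emph{hidden space}
\[
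\N=\ker\Om_q,\qquad \kappa=\dim\N=K-1-\rank\Om_q.
\]
The matrix $P$ maps $\N$ into itself. Let $A$ be its restriction to $\N$, with characteristic polynomial $\chi$.

A small transition error multiplied by a large hidden value acts like a flow payoff that changes over time. One time difference does not remove it. It follows the dynamics of $A$, so a filter built from $\chi$ does. For a monic polynomial $\psi(\sigma)=\sum_{l=0}^{d}\gamma_l\sigma^l$ and a sequence $\phi=(\phi_0,\ldots,\phi_{j-1})$, define
\[
\psi[\phi]_i=\sum_{l=0}^{d}\gamma_l\phi_{i+l},\qquad 0\le i<j-d.
\]
If $j\le d$, the result is empty. An empty sequence has norm zero and satisfies every condition.

A finite bound $U$ limits how much of the hidden space can matter. Let $\psi_1,\psi_2,\ldots$ be the invariant factors of $A$. They are ordered so that $\psi_1$ is the minimal polynomial and $\psi_{k+1}$ divides $\psi_k$, and the list is continued by ones. Put
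\[
\chi_k=\psi_1\cdots\psi_k,\qquad \kappa_k=\deg\chi_k,\qquad \chi_0=1.
\]
Thus $\chi_k=\chi$ for $k\ge\kappa$. If $A$ has distinct eigenvalues, then $\chi_1=\chi$. If $A=\lambda I$, then $\chi_k=(\sigma-\lambda)^k$ for $k\le\kappa$. Each nonconstant factor describes one cyclic block of $A$. One error of size $\eps$ connects a block to the choices, and each further block needs another such link. The first $k$ blocks can therefore produce an effect of order $\eps^kU$.

\subsection{General order and the distance to a candidate}

The sequences that $k$ links can produce form a subspace of $(\R^K)^n$. Let $Z_0=\col\Om_n$, and for $1\le k\le\kappa+1$ let
\begin{equation}
Z_k=\begin{cases}
\{\phi:\chi_k[\phi]\in\col\Om_{n-\kappa_k}\}&\text{if }n\ge q+\kappa_{k-1},\\
(\R^K)^n&\text{if }n<q+\kappa_{k-1}.
\end{cases}
\label{eq:Z}
\end{equation}
The first line applies the test of \citet{liulin2026a} after filtering. In the second line, fewer than $q$ entries remain after the previous filter. Some combination of values outside $\N$ has then not yet reached the choices, and one more link can turn it into any sequence. The spaces increase with $k$ because $\psi[\Om_jx]=\Om_{j-d}\psi(P)x$. Define
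\[
\delta_k(\beta)=\dist(f(\beta),Z_k),\qquad \delta_\infty=\delta_{\kappa+1}.
\]
Each distance is the residual norm from a linear projection. The zeros of $\delta_0$ are the identified set.

\begin{theorem}[Distance to a candidate]\label{thm:distance}
There is a finite $U_0\ge1$ such that $\Delta(\beta,U)\asymp r(\beta,U)$ for all $\beta\in\B$ and $U_0\le U\le\infty$, where
\begin{equation}
r(\beta,U)=\max\left\{\delta_\infty(\beta),\
\max_{0\le k\le\kappa}\min\left[\delta_k(\beta),
\left(\frac{\delta_k(\beta)}{U}\right)^{1/(k+1)}\right]\right\}.
\label{eq:r}
\end{equation}
In particular, $\Delta(\beta,\infty)\asymp\delta_\infty(\beta)$. The same conclusions hold if the competing models must have $u_0=0$, or if instead they must have $V_{H+1}=0$.
\end{theorem}

Up to constants, $r$ is the smallest $\eps$ such that $\delta_\infty\le\eps$ and $\delta_k\le\eps+\eps^{k+1}U$ for every $k$. To bound $\Delta$ from above, we link the blocks and construct transitions and payoffs that fit the choices. To bound it from below, we show that a polynomial close to $\chi_k$ annihilates a perturbation of $A$ up to an error of order $\eps^k$. The last sentence of the theorem shows that a known terminal value does not help when both flow payoffs are free.

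\section{Confidence sets}
\label{sec:inference}

\subsection{Excluding a candidate by minimum distance}

Let $\hat\pi$ be the vector of sample path frequencies. Define
\begin{equation}
\hat\CS=\left\{\beta\in\B:\ \sqrt M\inf_{\theta\in\Theta(\beta,U)}\|\hat\pi-\pi_\theta\|
\le 1+\sqrt{\log(1/\alpha)}\right\}.
\label{eq:set}
\end{equation}
This set uses no knowledge of $q$, $\kappa$ or the invariant factors. It requires a global minimization, and we use it to show what is attainable.

\begin{theorem}[Paths needed to exclude a candidate]\label{thm:paths}
Let $U_0\le U\le\infty$, $M\ge1$ and $\beta\in\B$.
\begin{enumerate}[label=(\roman*),nosep]
\item Every set $\CS$ that is valid at $U$ satisfies
$\Pr_0(\beta\in\CS)\ge1-\alpha-C\sqrt M\,r(\beta,U)$.
\item The set $\hat\CS$ is valid at $U$ and satisfies
$\Pr_0(\beta\in\hat\CS)\le C\exp\{-cM\,r(\beta,U)^2\}$.
\end{enumerate}
\end{theorem}

Fix any probability strictly between $\alpha$ and one. The number of paths needed to exclude $\beta$ with that probability is of exact order $r(\beta,U)^{-2}$. Part (i) covers every procedure, including those that never form an estimate of the transitions. It also extends beyond exact rank deficiency. Its proof gives the same inequality under any other model $\theta_1$ after adding $\|\pi_{\theta_1}-\pi_0\|$ to $r$.

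\subsection{Unrestricted payoffs and terminal values}

Now let $U=\infty$. Let $\ell_M$ be the infimum, over valid sets, of the expected Lebesgue measure under $\theta_0$. We call it the best expected length.

\begin{theorem}[Dates and rates without a bound]\label{thm:unbounded}
Let $U=\infty$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\delta_\infty(\beta)=0$, every valid set contains $\beta$ with probability at least $1-\alpha$ for every $M$. If $\delta_\infty(\beta)>0$, the set $\hat\CS$ excludes $\beta$ with probability tending to one.
\item The function $\delta_\infty$ vanishes on all of $\B$ if $H\le q+\kappa$, or if $q=1$ and $H\le\kappa+2$, or if $\rank D=1$ and $H\le K$. Whenever it vanishes on $\B$, $\ell_M$ is at least $1-\alpha$ times the length of $\B$.
\item If $\delta_\infty$ does not vanish on all of $\B$, then $\delta_\infty(\beta)\asymp|Q(\beta)|$ for a monic polynomial $Q$ with $Q(\beta_0)=0$ and $\deg Q\le q+\kappa\le K-\rank D$. If $\nu$ is the largest multiplicity of a root of $Q$ in $\B$, then
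\[
\ell_M\asymp M^{-1/(2\nu)},
\]
and $\hat\CS$ attains this rate.
\end{enumerate}
\end{theorem}

At rank one, the dates saved by a short recurrence are lost one for one, since $q+\kappa=K-1$. An informative set needs at least $K+1$ dates. That is the number used by the recurrence from the full characteristic polynomial of $P$.

\subsection{Restrictions that remove the loss}

If $\kappa=0$ and $H\ge q+1$, then $\delta_\infty=\delta_0$. This includes the case in which $D$ has full column rank. For finite $U$, equation~\eqref{eq:r} gives $\delta_0/U\le r\le\delta_0$. The next result shows that $\delta_0$ is the benchmark under known transitions, and that knowing one rank is enough to attain it.

\begin{proposition}[Known transitions or known rank]\label{prop:rank}
Restrict $\Theta(\beta,\infty)$ to the models with the true transitions, or to the models with $\rank\tilde\Om_n\le\rank\Om_n$. In either case, $\Delta(\beta,\infty)\asymp\delta_0(\beta)$, and Theorem~\ref{thm:paths} holds for the restricted class with $\delta_0(\beta)$ in place of $r$.
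\end{proposition}

Knowing only that the order is one does not help. Models in which $\tilde D$ has full column rank have order one and are dense in $\Theta(\beta,U)$, so that restriction leaves $\Delta$ unchanged.

\section{Examples}
\label{sec:examples}

\subsection{Designs of order one}

At order one, the distances can be read directly from the changes in log odds.

\begin{proposition}[Order one]\label{prop:one}
Suppose $q=1$ and $H\ge3$. Let $\zeta_i(\beta)=\beta^{-i}z_{n-1-i}$ for $i=0,\ldots,n-2$. For $0\le k\le\kappa+1$,
\begin{equation}
\delta_k(\beta)\asymp|\beta-\beta_0|\,\big\|\chi_k[\zeta(\beta)]\big\|.
\label{eq:one}
\end{equation}
\end{proposition}

With known transitions, the order one equation is linear in the discount factor. The filter supplies a second factor, and its roots can be placed anywhere in $\B$.

\begin{proposition}[Prescribed survivors and the slowest rate]\label{prop:example}
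Let $K\ge3$ and choose $\beta_1,\ldots,\beta_{K-1}\in\B$ with $\beta_1=\beta_0$. There are primitives of order one that satisfy Assumption~\ref{ass:sample}, do not depend on $H$, and have the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item For each $H\ge3$, $\delta_0(\beta)\asymp|\beta-\beta_0|$. The discount factor is identified, and the best expected length with known transitions is of order $M^{-1/2}$.
\item For $H\le K$, $\delta_\infty$ vanishes on $\B$. For each $H\ge K+1$, $\delta_\infty(\beta)\asymp\prod_{j=1}^{K-1}|\beta-\beta_j|$.
\item Suppose all $\beta_j$ equal $\beta_0$. For each $H\ge K+1$, $\ell_M\asymp M^{-1/(2K-2)}$. For $3\le H\le K$, the number of paths needed to exclude a fixed $\beta\ne\beta_0$ is of order $U^{2/(H-2)}$ as $U\to\infty$.
\end{enumerate}
\end{proposition}

The bound of $K-1$ implied by Theorem~\ref{thm:unbounded}(iii) is therefore attained both by the number of surviving values and by the multiplicity of a single one. With four states, the rate can fall from $M^{-1/2}$ to $M^{-1/6}$.

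\subsection{The simulation designs of Liu and Lin}

The three designs in \citet[Appendix G.2]{liulin2026a} have four states, positive transitions and a matrix $D$ whose rows are multiples of $(1,0.8,1.2)$. The matrix $P$ is diagonal, with entries $(0.55,0.55,0.55)$, $(0.20,0.20,0.75)$ or $(0.10,0.47,0.78)$. The pairs $(q,\kappa)$ are $(1,2)$, $(2,1)$ and $(3,0)$. By Theorem~\ref{thm:unbounded}(ii), four or fewer dates exclude nothing in any of them when $U=\infty$. This holds whatever the true payoffs and terminal values are.

They report from population calculations that the designs are identified from three, four and five dates. Table~\ref{tab:designs} takes that finding as given, so that $\delta_0>0$ at false candidates, and applies \eqref{eq:r}.

\begin{table}[htbp]
\centering
\caption{Paths needed to exclude a fixed false candidate}
\label{tab:designs}
\begin{tabular}{ccccl}
\toprule
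Order $q$ & Hidden dimension $\kappa$ & Dates $H$ & Order as $U\to\infty$ & At $U=\infty$\\
\midrule
1 & 2 & 3 & $U^2$ & No sample suffices\\
1 & 2 & 4 & $U$ & No sample suffices\\
2 & 1 & 4 & $U^2$ & No sample suffices\\
3 & 0 & 5 & Bounded & Finite\\
\bottomrule
\end{tabular}
\par\smallskip
{\footnotesize The order in the second row holds for all but at most one false candidate.}
\end{table}

In the first and third rows, $\chi_1[f]$ has $q$ entries, all in $\col D$. At rank one, every such sequence lies in $\col\Om_q$, so $\delta_1=0$. In the second row, Proposition~\ref{prop:one} gives $\delta_2=0$ and $\delta_1\asymp|\beta-\beta_0|\,\|z_1/\beta-0.55z_2\|$. In the last row, $\delta_\infty=\delta_0$.

\section{Conclusion}

A short backward autoregression can save dates by dropping combinations of values that have no effect on choices. A sample cannot establish that the effect is exactly zero. If those values are unrestricted, a valid confidence set must filter them out, which costs dates and can introduce false roots or a slower rate. Under a sufficiently large bound on payoffs and terminal values, the invariant factors of the hidden dynamics determine the required sample up to constants.

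Our bounds hold at a fixed window and a fixed model with positive probabilities, and they do not give sharp constants. They show what must be added to use the short recurrence with estimated transitions. A known rank of the observability matrix is enough. A fixed bound on payoffs and terminal values is also enough, at the cost given by \eqref{eq:r}.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Perturbations of a linear system}\label{app:linear}

\subsection{Standard facts}

Constants in this appendix depend only on $(D,P,n)$. For a polynomial, $O(\cdot)$ refers to its coefficients. We use four standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,nosep]
\item Call $(D_o,P_o)$ observable if $D_oP_o^ix=0$ for all $i\ge0$ implies $x=0$. For such a pair, a real matrix $G_o$ can give $P_o+G_oD_o$ any real monic characteristic polynomial of the right degree. This is the transposed form of the theorem of \citet{wonham1967}.
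\item The matrix $A$ is similar over $\R$ to the direct sum of the companion matrices of its nonconstant invariant factors. For $0\le k<\kappa$, the polynomial $\chi/\chi_k$ is the greatest common divisor of the minors of order $\kappa-k$ of $\sigma I-A$ \citep[Chapter VI]{gantmacher1959}. It therefore divides all larger minors.
\item If $F$ and $A$ have no common eigenvalue, the map $X\mapsto XF-AX$ is invertible \citep[Chapter VIII]{gantmacher1959}.
\item Two seminorms on a space of finite dimension are within constant factors of each other if they have the same kernel.
\end{enumerate}

\subsection{An approximate characteristic equation}

\begin{lemma}\label{lem:ch}
Let $\|\tilde A-A\|\le\eps\le1$ and $0\le k\le\kappa+1$. Let $\tilde\chi_k$ be the quotient of $\det(\sigma I-\tilde A)$ on division by $\chi/\chi_k$. Then $\tilde\chi_k$ is monic of degree $\kappa_k$, $\tilde\chi_k=\chi_k+O(\eps)$ and $\tilde\chi_k(\tilde A)=O(\eps^k)$. For $k\ge\kappa$, $\tilde\chi_k(\tilde A)=0$.
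\end{lemma}

\begin{proof}
Put $\omega=\chi/\chi_k$. Taking the quotient by $\omega$ is a fixed linear map, which gives the claims about degree and coefficients. The case $k=0$ is immediate, and the case $k\ge\kappa$ is the Cayley--Hamilton theorem.

Let $1\le k<\kappa$. Each entry of $\operatorname{adj}(\sigma I-\tilde A)$ is a signed minor of order $\kappa-1$ of $(\sigma I-A)+(A-\tilde A)$. Expand it as a signed sum of products of a minor of order $j$ of $A-\tilde A$ and a minor of order $\kappa-1-j$ of $\sigma I-A$. The terms with $j<k$ are divisible by $\omega$, by (F2). The other terms are $O(\eps^k)$. Thus $\operatorname{adj}(\sigma I-\tilde A)=\omega(\sigma)\Phi(\sigma)+O(\eps^k)$ for a matrix polynomial $\Phi$. Multiply on the left by $\sigma I-\tilde A$ and take quotients by $\omega$ to obtain
\[
\tilde\chi_k(\sigma)I=(\sigma I-\tilde A)\Phi(\sigma)+O(\eps^k).
\]
The substitution $\sum_j\sigma^jX_j\mapsto\sum_j\tilde A^jX_j$ sends $(\sigma I-\tilde A)\Phi(\sigma)$ to zero. It sends the left side to $\tilde\chi_k(\tilde A)$ and the last term to a matrix of size $O(\eps^k)$.
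\end{proof}

\subsection{Sequences generated by nearby systems}

Let $\tilde\Om_j$ be formed from $(\tilde D,\tilde P)$ as $\Om_j$ is formed from $(D,P)$.

\begin{lemma}\label{lem:linear}
There are $C$ and $\eps_0\in(0,1]$ such that the following statements hold for $0<\eps\le\eps_0$ and $\phi\in(\R^K)^n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose $(\tilde D,\tilde P)$ is within $\eps$ of $(D,P)$ and $\phi=\tilde\Om_nx$. Then
\[
\dist(\phi,Z_k)\le C\big(\eps\|\phi\|+\eps^{k+1}\|x\|\big)\quad(0\le k\le\kappa),\qquad
\dist(\phi,Z_{\kappa+1})\le C\eps\|\phi\|.
\]
\item Suppose $1\le U<\infty$, $\dist(\phi,Z_k)\le\eps+\eps^{k+1}U$ for $0\le k\le\kappa$, and $\dist(\phi,Z_{\kappa+1})\le\eps$. Then there are $(\tilde D,\tilde P)$ within $C\eps$ of $(D,P)$ and a vector $x$ with
\[
\|x\|\le C(U+\|\phi\|),\qquad \|\tilde\Om_nx-\phi\|\le C\eps(1+\|\phi\|).
\]
\end{enumerate}
\end{lemma}

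\begin{proof}
\emph{Step 1. Reduction to separated blocks.} A fixed change of basis in $\R^m$ affects only the constants. Choose a basis whose last $\kappa$ vectors span $\N$. Then $D=(D_o,0)$, the matrix $P$ is block lower triangular with diagonal blocks $P_o$ and $A$, and $(D_o,P_o)$ is observable. By (F1), there is a matrix $G$ such that $P^\circ=P+GD$ has diagonal blocks $F$ and $A$ with no common eigenvalue. By (F3), a block lower triangular change of basis with identity diagonal removes the remaining block. It leaves $D$ unchanged. We thus have
\begin{equation}
D=(D_o,0),\qquad P^\circ=\diag(F,A).
\label{eq:split}
\end{equation}
If $\kappa=0$, all terms that involve the second block are absent.

We show that it suffices to prove the lemma for $(D,P^\circ)$, whose objects we mark with a circle. For a sequence $\phi$ of any length, put
\[
\xi_0=0,\qquad \xi_{i+1}=P^\circ\xi_i+G\phi_i,\qquad (T\phi)_i=\phi_i+D\xi_i.
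\]
The map $T$ is block triangular with identity diagonal, so it is invertible. If $\phi_i=DP^ix$, induction gives $P^ix+\xi_i=(P^\circ)^ix$. Hence $T\Om_j=\Om_j^\circ$, and the two systems share $q$, $\N$ and $A$.

For a monic $\psi$ of degree $d<n$, the sequence $\psi[\xi]$ obeys the recursion for $\xi$ with input $\psi[\phi]$ and initial value $\psi[\xi]_0$. Therefore
\[
\psi[T\phi]=T\psi[\phi]+\Om^\circ_{n-d}\,\psi[\xi]_0.
\]
It follows that $\psi[T\phi]\in\col\Om^\circ_{n-d}$ exactly when $\psi[\phi]\in\col\Om_{n-d}$. Thus $TZ_k=Z_k^\circ$ for every $k$.

Match perturbations by $\tilde P^\circ=\tilde P+G\tilde D$, and define $\tilde T$ from $(\tilde D,\tilde P^\circ,G)$. Then $\tilde T\tilde\Om_n=\tilde\Om_n^\circ$ and $\tilde T=T+O(\eps)$. For part (a), apply the result for $(D,P^\circ)$ to $\tilde T\phi=\tilde\Om_n^\circ x$ and use
\[
\dist(\phi,Z_k)\le C\dist(\tilde T\phi,Z_k^\circ)+C\eps\|\phi\|.
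\]
For part (b), apply it to $T\phi$ with $C\eps$ in place of $\eps$, set $\tilde P=\tilde P^\circ-G\tilde D$, and use
\[
\tilde\Om_nx-\phi=\tilde T^{-1}(\tilde\Om_n^\circ x-T\phi)+\tilde T^{-1}(T-\tilde T)\phi.
\]
We now assume \eqref{eq:split} and drop the circles. Let $W_j$ stack $D_o,D_oF,\ldots,D_oF^{j-1}$. Then $\col W_j=\col\Om_j$, and $W_j$ is injective exactly when $j\ge q$. Every $\chi_k(F)$ is invertible.

\emph{Step 2. Proof of (a).} The case $k=0$ follows from $\|\phi-\Om_nx\|\le C\eps\|x\|$. For the other cases we first separate the blocks of $\tilde P$. Let $\Pi=\diag(0,I_\kappa)$. Take a fixed contour, symmetric about the real axis, that encloses the eigenvalues of $A$ and none of those of $F$. For small $\eps$, the integral of the resolvent of $\tilde P$ around it gives a real spectral projection $\tilde\Pi=\Pi+O(\eps)$. The matrix $S=\tilde\Pi\Pi+(I-\tilde\Pi)(I-\Pi)$ equals $I+O(\eps)$ and satisfies $S\Pi=\tilde\Pi S$. Hence $S^{-1}\tilde PS$ commutes with $\Pi$ and has the form $\diag(\tilde F,\tilde A)$. Write $\tilde DS=(\tilde D_o,\tilde D_h)$ and $S^{-1}x=(x_o,x_h)$. Then
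\[
\phi_i=\tilde D_o\tilde F^ix_o+\tilde D_h\tilde A^ix_h,
\]
where $(\tilde D_o,\tilde D_h,\tilde F,\tilde A)$ is within $O(\eps)$ of $(D_o,0,F,A)$.

Form $\tilde W_j$ from $(\tilde D_o,\tilde F)$. Put $\eta_j=\eps^{j+1}\|x\|$ for $j<\kappa$ and $\eta_j=0$ for $j\ge\kappa$. Whenever $\kappa_j<n$, Lemma~\ref{lem:ch} gives
\begin{equation}
\tilde\chi_j[\phi]=\tilde W_{n-\kappa_j}\,\tilde\chi_j(\tilde F)x_o+O(\eta_j).
\label{eq:filtered}
\end{equation}
Fix $1\le k\le\kappa+1$. We may assume $n\ge q+\kappa_{k-1}$ and $n>\kappa_k$, since otherwise $Z_k$ is the whole space. The matrix $W_{n-\kappa_{k-1}}\chi_{k-1}(F)$ is then injective, so its perturbation has a bounded left inverse for small $\eps$. Equation~\eqref{eq:filtered} at $j=k-1$ yields
\[
\|x_o\|\le C(\|\phi\|+\eta_{k-1}).
\]
Now use \eqref{eq:filtered} at $j=k$. Replacing $\tilde\chi_k$ by $\chi_k$ on the left and $\tilde W$ by $W$ on the right costs $O(\eps\|\phi\|+\eps\|x_o\|)$. Therefore
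\[
\dist\big(\chi_k[\phi],\col\Om_{n-\kappa_k}\big)\le C\big(\eps\|\phi\|+\eps\eta_{k-1}+\eta_k\big).
\]
The left side is a seminorm in $\phi$ with kernel $Z_k$. By (F4), the same bound holds for $\dist(\phi,Z_k)$. The last two terms are $O(\eps^{k+1}\|x\|)$ for $k\le\kappa$ and zero for $k=\kappa+1$. This proves (a).

\emph{Step 3. Decomposition for (b).} Write $\phi=\phi^0+\cdots+\phi^{\kappa+1}+e$ as an orthogonal sum with $\phi^k\in Z_k$, $\phi^k\perp Z_{k-1}$ for $k\ge1$, and $e\perp Z_{\kappa+1}$. Then $\|\phi^k\|\le\|\phi\|$ and $\|e\|\le\eps$. For $k\ge1$ we also have $\|\phi^k\|\le\dist(\phi,Z_{k-1})\le\eps+\eps^kU$. Move $\phi^k$ into $e$ whenever $\eps^kU<\eps$. After this change,
\[
e=O(\eps),\qquad \|\phi^k\|\le2\eps^kU\quad(k\ge1).
\]

Let $Y_k=\{b\in(\R^K)^n:\chi_k[b]=0\}$, so that $Y_0=\{0\}$. Let $p$ be the least $k\in\{1,\ldots,\kappa+1\}$ with $n<q+\kappa_{k-1}$, and put $p=\kappa+2$ if there is none. For $k<p$, invertibility of $\chi_k(F)$ gives $Z_k=\col W_n+Y_k$. We can thus write
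\[
\phi^k=W_nx^k+b^k,\qquad b^k\in Y_k,\qquad \|x^k\|+\|b^k\|\le C\|\phi^k\|.
\]

The remaining sum $\phi^*=\sum_{k\ge p}\phi^k$ is $O(\eps^pU)$. Put $\mu=\eps^{p-1}U$. We claim that
\begin{equation}
\phi^*_i=(D_o+X)F^ix^*+b^*_i,\qquad X=O(\eps),\quad b^*\in Y_{p-1},\quad \|x^*\|+\|b^*\|\le C\mu.
\label{eq:short}
\end{equation}
Let $j=n-\kappa_{p-1}$. If $p=\kappa+2$ or $j\le0$, take $X=0$, $x^*=0$ and $b^*=\phi^*$. Otherwise $1\le j<q$, and we fix a nonzero $w\in\ker W_j$. The vectors $w,Fw,\ldots,F^{j-1}w$ are independent. If they were not, their span would be invariant under $F$ and annihilated by $D_o$, contrary to observability. We can therefore choose $X=O(\eps)$ with
\[
\mu XF^iw=\chi_{p-1}[\phi^*]_i\qquad(0\le i<j).
\]
Set $x^*=\mu\chi_{p-1}(F)^{-1}w$ and define $b^*$ by the equality in \eqref{eq:short}. Then $\chi_{p-1}[b^*]_i=-\mu D_oF^iw=0$, which proves the claim. Add $b^*$ to $b^{p-1}$. We now have $b^k\in Y_k$ and $\|b^k\|\le C\eps^kU$ for all $k<p$.

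\emph{Step 4. Linking the hidden blocks.} It remains to generate $\sum_{k<p}b^k$. If $\kappa=0$, this sum is zero. Otherwise use (F2) to put $A$ in companion blocks ordered as $\psi_1,\psi_2,\ldots$, each with ones below its diagonal. Let $J$ send the last basis vector of each block to the first basis vector of the next block, if there is one, and send all other basis vectors to zero. Put $\tilde A=A+\eps J$. Joining blocks by small entries is a familiar device in the perturbation theory of canonical forms \citep[see][]{denboer1980}. Let $\Lambda$ multiply block $l$ by $\eps^{l-1}$, and let $e_1$ be the first basis vector. Then
\[
\tilde A=\Lambda(A+J)\Lambda^{-1},\qquad \tilde A^ie_1=\Lambda(A+J)^ie_1.
\]

For $1\le k<p$, let $A_k$ be the leading $\kappa_k\times\kappa_k$ part of $A+J$. Since $A+J$ is block lower triangular, $A_k$ has characteristic polynomial $\chi_k$, and the first $\kappa_k$ coordinates of $(A+J)^ie_1$ are $A_k^ie_1$. The matrix $A_k$ has ones just below its diagonal and zeros below those. Hence $e_1,A_ke_1,\ldots,A_k^{\kappa_k-1}e_1$ form a basis that does not depend on $\eps$. Choose $X_k=O(\|b^k\|)$ with $X_kA_k^ie_1=b_i^k$ for $i<\min(n,\kappa_k)$. Both sides obey the recurrence given by $\chi_k$, so the equality holds for all $i<n$.

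Extend $X_k$ by zero columns to $\kappa$ columns, and set
\[
\tilde D_h=\frac1U\sum_{1\le k<p}X_k\Lambda^{-1},\qquad x_h=Ue_1.
\]
The matrix $X_k$ involves only the first $k$ blocks, so $\|X_k\Lambda^{-1}\|\le\eps^{1-k}\|X_k\|\le C\eps U$. Thus $\tilde D_h=O(\eps)$ and $\tilde D_h\tilde A^ix_h=\sum_{k<p}b_i^k$. Finally, take
\[
\tilde D=(D_o+X,\tilde D_h),\qquad \tilde P=\diag(F,\tilde A),\qquad
x=\Big(x^*+\sum_{k<p}x^k,\ x_h\Big).
\]
Then $\|x\|\le C(U+\|\phi\|)$ and
$\tilde D\tilde P^ix-\phi=XF^i\sum_{k<p}x^k-e$ in entry $i$ of the sequences $\phi$ and $e$. This difference is $O(\eps\|\phi\|+\eps)$, which proves (b).
\end{proof}

\section{Proof of Theorem \ref{thm:distance}}\label{app:distance}

\begin{proof}
\emph{Step 1. Path probabilities.} The vector $\pi_\theta$ is a Lipschitz function of the initial distribution, the transitions and the log odds. Conversely, every entry of $\pi_0$ is positive, so the transitions and log odds are smooth functions of $\pi_\theta$ near $\pi_0$. The sequence \eqref{eq:f} is locally Lipschitz in the transitions and log odds, uniformly over $\B$. The functions $\|f(\beta)\|$, $r(\beta,U)$ and $\Delta(\beta,U)$ are bounded. It therefore suffices to prove each inequality when its right side is small.

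\emph{Step 2. Lower bound on the distance.} Let $U\ge1$ and $\theta\in\Theta(\beta,U)$, with $\|\pi_\theta-\pi_0\|\le\eps$ for a small $\eps>0$. By Step 1, $\tilde D$, $\tilde P$, $\tilde L_t$ and $\tilde f(\beta)$ are within $C\eps$ of their true counterparts. By \eqref{eq:free}, $\tilde f(\beta)=\tilde\Om_n\tilde y_n$ with $\tilde y_n=\beta(\tilde v_H-\tilde v_{H+1})$. Equation~\eqref{eq:bellman} gives $\|\tilde y_n\|\le CU$. Lemma~\ref{lem:linear}(a) now yields
\[
\delta_\infty(\beta)\le C\eps,\qquad
\delta_k(\beta)\le C(\eps+\eps^{k+1}U)\quad(0\le k\le\kappa).
\]
For $U=\infty$, the first inequality gives $r\le C\eps$. For finite $U$, each $k$ satisfies $\delta_k\le2C\eps$ or $\delta_k/U\le2C\eps^{k+1}$, and again $r\le C\eps$. Let $\eps$ decrease to $\|\pi_\theta-\pi_0\|$ and take the infimum over $\theta$ to obtain $r\le C\Delta$. The inequality remains true for any smaller class of models.

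\emph{Step 3. A competing model.} Let $1\le U'<\infty$, and let $\eps>0$ be small with $r(\beta,U')\le\eps$. Then $\phi=f(\beta)$ satisfies the hypotheses of Lemma~\ref{lem:linear}(b) at $U'$. Take the resulting $(\tilde D,\tilde P,x)$ and set
\[
\tilde P_0=P_0+E(\tilde P-P)R,\qquad
\tilde P_1=P_1+E(\tilde P-P)R+(\tilde D-D)R.
\]
The rows sum to one because $R\bm1_K=0$, and the entries are positive for small $\eps$. Since $RE=I_m$, these transitions have reduced matrices $\tilde D$ and $\tilde P$. Keep the true initial distribution and use discount factor $\beta$. For a model with zero terminal value, take
\begin{equation}
\tilde V_{H+1}=0,\qquad \tilde u_0=E(x/\beta-h_H),\qquad \tilde u_1=\tilde u_0+L_H.
\label{eq:payoff1}
\end{equation}
For a model with zero reference payoff, take
\begin{equation}
\tilde u_0=0,\qquad \tilde V_{H+1}=E(I-\beta\tilde P)^{-1}(h_H-x/\beta),\qquad
\tilde u_1=L_H-\beta\tilde D\tilde v_{H+1}.
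\label{eq:payoff2}
\end{equation}
The inverse is bounded uniformly over $\B$ because $\tilde P^j=R\tilde P_0^jE$ is bounded in $j$. In both cases, all payoffs and terminal values are at most $C_1U'$ in absolute value for a constant $C_1\ge1$. Substitution in \eqref{eq:bellman} gives $\tilde L_H=L_H$ and $\beta(\tilde v_H-\tilde v_{H+1})=x$. By \eqref{eq:free},
\[
\tilde f(\beta)=\tilde\Om_nx=f(\beta)+O(\eps).
\]

\emph{Step 4. The earlier choices.} Rearranging \eqref{eq:f} gives
\[
L_{n-i}=L_{n-i+1}+\beta^if_i(\beta)+\sum_{l=0}^{i-1}\beta^{i-l}DP^{i-1-l}g_{n-l},
\]
and the same identity holds with tildes. The sum involves only log odds at dates after $n-i$, through the Lipschitz function $\log(1+e^L)$. Starting from $\tilde L_H=L_H$, induction on $i$ gives $\tilde L_t=L_t+O(\eps)$ at every date. The payoffs do not appear in this identity, so the constant does not depend on $U'$. By Step 1, $\Delta(\beta,C_1U')\le C\eps$. Hence $\Delta(\beta,C_1U')\le Cr(\beta,U')$.

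Choose $U_0\ge C_1$ so that $\theta_0\in\Theta(\beta_0,U_0)$. For finite $U\ge U_0$, take $U'=U/C_1$. Since $r(\beta,U')\le C_1r(\beta,U)$, we obtain $\Delta(\beta,U)\le Cr(\beta,U)$. Finally, $\Delta(\beta,\infty)\le\Delta(\beta,U)$ for every $U$, and $r(\beta,U)\to\delta_\infty(\beta)$ as $U\to\infty$. This gives the unbounded case. Equations~\eqref{eq:payoff1} and \eqref{eq:payoff2} cover the two restricted classes.
\end{proof}

\section{Proof of Theorem \ref{thm:paths}}\label{app:paths}

\begin{proof}
Let $\underline\pi>0$ be the smallest entry of $\pi_0$. Pinsker's inequality bounds total variation by the square root of half the relative entropy. Relative entropy adds over independent paths and is at most the $\chi^2$ divergence \citep[Section 2.4]{tsybakov2009}. For every model $\theta$ and event $\mathcal E$, therefore,
\[
\big|\Pr\nolimits_\theta(\mathcal E)-\Pr\nolimits_0(\mathcal E)\big|
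\le\sqrt{M/(2\underline\pi)}\,\|\pi_\theta-\pi_0\|.
\]
Take $\mathcal E=\{\beta\in\CS\}$. This event has probability at least $1-\alpha$ under every $\theta\in\Theta(\beta,U)$. Taking the infimum over these models and applying Theorem~\ref{thm:distance} proves (i).

Under any model, $\E\|\hat\pi-\pi_\theta\|^2\le1/M$. Changing one path changes $\|\hat\pi-\pi_\theta\|$ by at most $\sqrt2/M$. A function of $M$ independent variables with differences bounded by $b$ exceeds its mean by $t\ge0$ or more with probability at most $\exp\{-2t^2/(Mb^2)\}$ \citep{mcdiarmid1989}. Hence
\begin{equation}
\Pr\nolimits_\theta\big(\sqrt M\|\hat\pi-\pi_\theta\|\ge1+t\big)\le e^{-t^2}\qquad(t\ge0).
\label{eq:tail}
\end{equation}
Setting $t=\sqrt{\log(1/\alpha)}$ shows that $\hat\CS$ is valid. Put $c_\alpha=2+\sqrt{\log(1/\alpha)}$. If $\beta\in\hat\CS$, the triangle inequality gives $\sqrt M\|\hat\pi-\pi_0\|\ge1+\sqrt M\Delta(\beta,U)-c_\alpha$. By \eqref{eq:tail},
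\[
\Pr\nolimits_0(\beta\in\hat\CS)\le\exp\big\{-(\sqrt M\Delta-c_\alpha)_+^2\big\}
\le\exp\big\{c_\alpha^2-M\Delta^2/2\big\}.
\]
Theorem~\ref{thm:distance} gives (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:unbounded}}\label{app:unbounded}

\begin{proof}
Part (i) is Theorem~\ref{thm:paths} with $r=\delta_\infty$.

\emph{Step 1. Short windows.} The rank of $\Om_j$ rises by at least one at each step up to $q$. Thus $\rank\Om_q\ge\rank D+q-1$, or $q+\kappa\le K-\rank D$. If $\rank D=1$, the rank rises by exactly one, so $\rank\Om_j=j$ for $j\le q$ and $q+\kappa=K-1$.

If $H\le q+\kappa$, then $Z_{\kappa+1}$ is the whole space by \eqref{eq:Z}. In the other two cases of (ii), it remains to consider $n=q+\kappa$. The sequence $\chi[f(\beta)]$ then has $q$ entries, all in $\col D$ by \eqref{eq:state} and \eqref{eq:f}. If $q=1$ or $\rank D=1$, we have $\col\Om_q=(\col D)^q$. Hence $\delta_\infty(\beta)=0$. Integrating the probability bound in (i) over $\B$ completes (ii).

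\emph{Step 2. A polynomial.} In case (iii), $n\ge q+\kappa$. A sequence $\phi$ of length $j\ge q$ lies in $\col\Om_j$ exactly when its first $q$ entries lie in $\col\Om_q$ and $\phi_{i+q}=\sum_{l<q}C_l\phi_{i+l}$ for all available $i$. Apply this to the filtered sequence. It shows that $Z_{\kappa+1}$ is the common kernel of finitely many linear functionals, each involving at most $q+\kappa+1$ consecutive entries. Each functional vanishes when those entries have the form $Dx,DPx,\ldots$

Consider a functional whose entries begin at index $i$. By \eqref{eq:f},
\[
f_{i+j}(\beta)=\beta^{-i}\Big[\beta^{-j}z_{n-i-j}-\sum_{l<j}\beta^{-l}DP^{j-1-l}g_{n-i-l}\Big]
-DP^j\sum_{l<i}\beta^{-l}P^{i-1-l}g_{n-l}.
\]
The functional annihilates the last term. Its value at $f(\beta)$, multiplied by $\beta^{i+q+\kappa}$, is thus a polynomial of degree at most $q+\kappa$. These polynomials are not all zero, and they all vanish at $\beta_0$. Let $Q$ be their monic greatest common divisor. After division by $Q$ they have no common root, so the norm of the vector of quotients is bounded above and away from zero on $\B$. By (F4), $\delta_\infty\asymp|Q|$.

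\emph{Step 3. Expected length.} The expected length of $\CS$ is $\int_\B\Pr_0(\beta\in\CS)\,d\beta$. Let $\beta^*\in\B$ be a root of multiplicity $\nu$. By Theorem~\ref{thm:paths}(i), the integrand is at least $(1-\alpha)/2$ for candidates within $cM^{-1/(2\nu)}$ of $\beta^*$. This gives the lower bound, also when $\beta^*$ is an endpoint. Conversely, $|Q(\beta)|\ge c\min_j|\beta-\beta_j^*|^\nu$ on $\B$, where the $\beta_j^*$ are the roots in $\B$. By Theorem~\ref{thm:paths}(ii), the expected length of $\hat\CS$ is at most
\[
C\sum_j\int_\R\exp\big\{-cM|\beta-\beta_j^*|^{2\nu}\big\}\,d\beta\le CM^{-1/(2\nu)}.\qedhere
\]
\end{proof}

\section{Proofs of Propositions \ref{prop:rank}--\ref{prop:example}}

\begin{proof}[Proof of Proposition \ref{prop:rank}]
Take a model in either restricted class with $\|\pi_\theta-\pi_0\|\le\eps$ for small $\eps$. Choose columns of $\Om_n$ that form a basis of its column space. The same columns of $\tilde\Om_n$ have a bounded left inverse. By the rank restriction, they span $\col\tilde\Om_n$. Thus $\tilde f(\beta)=\tilde\Om_nx$ for a bounded $x$, and $\delta_0(\beta)\le\|f(\beta)-\Om_nx\|\le C\eps$. This gives $\delta_0\le C\Delta$.

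For the reverse inequality, keep the true transitions and use \eqref{eq:payoff1} with $x=\Om_n^+f(\beta)$, where $\Om_n^+$ is the Moore--Penrose inverse. Then $\|\tilde f(\beta)-f(\beta)\|=\delta_0(\beta)$, and Step 4 of Appendix~\ref{app:distance} gives $\Delta\le C\delta_0$. Appendix~\ref{app:paths} uses the class of models only through $\Delta$, so it applies without change.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
At order one, $DP=C_0D$. A sequence $\phi$ of length $j$ with entries in $\col D$ lies in $\col\Om_j$ exactly when $\phi_{i+1}=C_0\phi_i$ for all $i$. On $(\col D)^n$, the seminorms $\dist(\phi,Z_k)$ and $\|\chi_k[(\phi_{i+1}-C_0\phi_i)_i]\|$ therefore have the same kernel. This includes the second line of \eqref{eq:Z}, where the filtered sequence is empty. By \eqref{eq:f},
\[
f_{i+1}(\beta)-C_0f_i(\beta)
=\beta^{-i-1}\big[z_{n-1-i}-\beta(C_0z_{n-i}+Dg_{n-i})\big].
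\]
Equation~\eqref{eq:state} gives $C_0z_{n-i}+Dg_{n-i}=z_{n-1-i}/\beta_0$. The right side is thus $(\beta_0-\beta)\zeta_i(\beta)/(\beta\beta_0)$. Since $f(\beta)\in(\col D)^n$, (F4) gives \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
We adapt the diagonal transition family of \citet[Appendix G.2]{liulin2026a}. Let $\lambda_j=(\min\B)/(2\beta_j)$, which lies in $(0,1/2]$. Give the first row of $P_0$ probability $3/4$ on state 1 and $1/(4m)$ on each other state. Obtain row $j+1$ from that row by moving probability $\lambda_j$ from state 1 to state $j+1$. Let $P_1$ agree with $P_0$ except in row 3, where it moves probability $\tau=1/(8m)$ from state 2 to state 1. All entries are positive. Use a uniform initial distribution and zero flow payoffs. The terminal value is $-1$ in state 2 and zero elsewhere.

Then $P=\diag(\lambda_1,\ldots,\lambda_m)$, and the only nonzero entry of $D$ is $D_{31}=-\tau$. Hence $q=1$, $\kappa=K-2$ and $A=\diag(\lambda_2,\ldots,\lambda_m)$. The log odds in states 1 and 2 are zero at all dates. The first coordinate of $v_t$ is therefore $-(\beta_0\lambda_1)^{H+1-t}$, and the only nonzero log odds are $L_t(3)=\beta_0\tau(\beta_0\lambda_1)^{H-t}$. For $H\ge3$ it follows that $\zeta_i(\beta)=(\beta_0\lambda_1/\beta)^iz_{n-1}$ with $z_{n-1}\ne0$. Proposition~\ref{prop:one} gives
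\begin{equation}
\delta_k(\beta)\asymp
\begin{cases}
|\beta-\beta_0|\,\big|\chi_k(\beta_0\lambda_1/\beta)\big|&\text{if }H\ge\kappa_k+3,\\
0&\text{otherwise.}
\end{cases}
\label{eq:exampledelta}
\end{equation}

At $k=0$, this gives $\delta_0\asymp|\beta-\beta_0|$. Proposition~\ref{prop:rank} and Step 3 of Appendix~\ref{app:unbounded} with $\nu=1$ complete (i). For (ii), the claim about $H\le K$ follows from Theorem~\ref{thm:unbounded}(ii). For $H\ge K+1$, use \eqref{eq:exampledelta} with $\chi(\sigma)=\prod_{j\ge2}(\sigma-\lambda_j)$ and $\beta_0\lambda_1/\lambda_j=\beta_j$.

If all $\beta_j$ equal $\beta_0$, then $\nu=K-1$ for $H\ge K+1$, and Theorem~\ref{thm:unbounded}(iii) gives the rate. In this case $A=\lambda_1I$, so $\chi_k=(\sigma-\lambda_1)^k$ for $k\le K-2$. For $3\le H\le K$, equation~\eqref{eq:exampledelta} gives $\delta_k\asymp|\beta-\beta_0|^{k+1}$ for $k\le H-3$ and $\delta_k=0$ for larger $k$. At a fixed $\beta\ne\beta_0$, the term $k=H-3$ dominates \eqref{eq:r} as $U\to\infty$. Thus $r(\beta,U)$ is of order $U^{-1/(H-2)}$, and Theorem~\ref{thm:paths} completes (iii).
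\end{proof}

\end{document}
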